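\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sep}{\mathsf{S}}
\newcommand{\Neu}{\mathsf{N}}
\newcommand{\Pool}{\mathsf{P}}
\newcommand{\Tie}{\mathsf{Z}}
\newcommand{\uW}{\underline{W}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{How Heavy an Unelected Hand?\\ Informative Equilibria and Voter Welfare at Every Level of Bureaucratic Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
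\maketitle

\begin{abstract}
When should unelected bureaucrats share power with politicians who are tempted to pander? We study the model of Lodato, Mavridis, and Vaccari with mixed strategies, arbitrary continuous rent distributions, and any interior level of bureaucratic influence. We characterize all equilibria in which voters do not reward the special-interest policy, and show that one always exists. This class contains every informative equilibrium. For positive office rents we obtain two sharp welfare results. First, the switch from pandering to non-pandering can hurt voters. It is harmless for all rent distributions under which it occurs if and only if office rents reach an explicit threshold. Second, given how often bad politicians mimic good ones when bureaucrats are powerless, we find exactly when the worst-case welfare from intermediate influence exceeds the welfare from both bureaucratic dictatorship and pandering under full political control. The levels of influence with this property form an interval that begins where the incentive to pander ends.
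\end{abstract}

\newpage

\begin{quote}
\textit{A dependence on the people is, no doubt, the primary control on the government; but experience has taught mankind the necessity of auxiliary precautions.}
\begin{flushright}
James Madison, \textit{The Federalist} No.~51, 1788.
\end{flushright}
\end{quote}

\section{Introduction}

Elected governments act through officials whom voters cannot dismiss. These officials may correct a minister's mistakes, and they may also serve special interests. Their presence changes what voters learn from policy, and therefore what politicians do to stay in office. How much influence they should have depends on the equilibrium behavior of all three parties.

\citet{LMV}, henceforth LMV, propose a two-period model of this problem. Politicians and bureaucrats are either good or bad. Bad ones profit from a special-interest policy, and good politicians may \emph{pander} by avoiding that policy even when it is appropriate. The bureaucrat prevails in a disagreement with probability $\lambda$. LMV identify a threshold $\ell$ above which good politicians no longer wish to pander. They argue that crossing it benefits voters, and that an intermediate $\lambda$ can be optimal.

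Their results have three limits. The characterization of informative equilibria (their Proposition~6) is for pure strategies and sufficiently small $\lambda$, and for many parameters none of their equilibria exists. The welfare gain at $\ell$ (their Proposition~9) is proved for one uniform rent distribution, no discounting, and unit costs of policy mistakes. The optimality of intermediate influence is shown numerically.\footnote{Proposition numbers refer to the version of LMV that distinguishes five types of equilibria.} This paper addresses all three within the same model.

We first characterize, for every $\lambda\in(0,1)$ and with mixed strategies, all \emph{monotone} equilibria: those in which the special-interest policy does not improve the incumbent's chance of re-election. Every informative equilibrium is monotone, and a monotone equilibrium always exists (Propositions~\ref{prop:all}--\ref{prop:above}). In particular, LMV's list of pure informative equilibria is complete for every $\lambda$, provided that bureaucrats attribute unexpected proposals to bad politicians. Without this proviso the list is incomplete even for small $\lambda$ (Proposition~\ref{prop:pure} and the example after it). Mixing also brings new behavior. A powerful bad bureaucracy that protects politicians it suspects of being bad can cancel the effect of their proposals on policy. The outcome of pandering can then return, even though good politicians do not want it.

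We then turn to welfare, assuming positive office rents $E$. Let $\pi$ be the probability of a good politician, $\delta$ the discount factor, $1-\rho$ the probability that the special-interest policy is appropriate, and $c_y$ the cost of avoiding it when it is. The switch from pandering to non-pandering at $\ell$ is weakly beneficial for all rent distributions under which it occurs if and only if
\[
\pi\delta E\ \geq\ \min\{\rho,\tfrac12\}\,c_y
\]
(Proposition~\ref{prop:jump}). When the inequality fails, voters can lose from the end of pandering, even with uniformly distributed rents.

Finally, suppose that good politicians pander when bureaucrats are powerless, and fix the probability that bad politicians mimic them in that case. For every $\lambda>\ell$ we compute in closed form the voter's worst-case welfare over all compatible rent distributions and all monotone equilibria (Proposition~\ref{prop:guarantee}). This leads to a necessary and sufficient condition for the worst case at some intermediate $\lambda$ to beat both extremes. When the condition holds, these values of $\lambda$ form an interval with left endpoint $\ell$, and the worst case improves as $\lambda$ falls toward $\ell$ (Proposition~\ref{prop:interior}).

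The model, the continuation values, the threshold $\ell$, and the rent cutoffs of the pure equilibria are due to LMV. The comparison between elected and unelected decision makers goes back to \citet{MT} and \citet{AT}. \citet{FS} show that judicial review can either encourage or discourage posturing. \citet{U} and \citet{MR} study how bureaucrats who can alter policy affect electoral accountability. Equilibria in which an indifferent voter randomizes are familiar from \citet{CHS}. Closest to our last result in spirit are \citet{BM}, who justify judicial constraints on the executive by their worst-case performance; see also \citet{C} for worst-case analysis in agency problems. We borrow that criterion and apply it to the degree of bureaucratic influence.

Section~\ref{sec:model} presents the model, Section~\ref{sec:eq} its equilibria, and Section~\ref{sec:appl} the welfare results. Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

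\section{The model}\label{sec:model}

The game is that of LMV. It has two periods and three players: a politician ($P$), a bureaucrat ($B$), and a voter.

\emph{State.---} In period $t\in\{1,2\}$ the state $s_t$ is $x$ with probability $\rho\in(0,1)$ and $y$ otherwise. The politician and the bureaucrat see it. The voter does not.

\emph{Policymaking.---} In each period the politician proposes $x$ or $y$. The bureaucrat sees the proposal and then makes one too. The implemented policy $p_t$ is the bureaucrat's proposal with probability $\lambda\in(0,1)$ and the politician's with probability
\[
\ve\coloneqq 1-\lambda .
\]

\emph{Election.---} Between periods the voter, who has seen only $p_1$, re-elects the incumbent with probability $\nu(p_1)\in[0,1]$. Otherwise a challenger takes office. The bureaucrat serves in both periods.

\emph{Types.---} The incumbent and the challenger are each good ($g$) with probability $\pi\in(0,1)$ and bad ($b$) otherwise. The bureaucrat is good with probability $\beta\in(0,1)$. Types are private information.

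\emph{Payoffs.---} The discount factor is $\delta\in(0,1]$. The voter and all good policymakers, in office or not, receive $v(p_t,s_t)$. The mismatch costs are
\[
c_x\coloneqq v(x,x)-v(y,x)>0,\qquad c_y\coloneqq v(y,y)-v(x,y)>0 .
\]
A bad policymaker $j\in\{P,B\}$ in office receives a rent $r_t^j$ if $p_t=y$ and no such rent if $p_t=x$. The rent is privately observed at the start of period $t$. Politicians of both types also receive $E\in\mathbb R$ per period in office, and bad politicians receive nothing once ousted. First-period rents have continuous distribution functions $F^j$ with support $[0,\bar R^j]$. Second-period rents are almost surely positive and have means $\mu^j>0$. We refer to $(F^P,F^B,\mu^P,\mu^B)$ as the \emph{rent distributions}. All random draws are independent.

\emph{Solution concept.---} We study perfect Bayesian equilibria in possibly mixed strategies. Both types of bureaucrat hold the same belief about the politician, and this belief is unrestricted after a proposal that has probability zero. We identify strategies that differ on a null set of rents. A pure strategy of a good policymaker does not depend on rents.

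\subsection{Discussion of the model}

LMV call an equilibrium \emph{informative} if $p_1=x$ raises the voter's belief that the incumbent is good above $\pi$. We use the same term for mixed equilibria. Informative equilibria need not exist, so comparing values of $\lambda$ calls for a larger class.

\begin{definition}
The re-election premium is $n\coloneqq\nu(x)-\nu(y)$. An equilibrium is monotone if $n\geq0$.
\end{definition}

Informative equilibria have $n=1$. The equilibria we leave aside are those in which the voter strictly favors incumbents who deliver the policy that pays rents.

\section{Equilibrium analysis}\label{sec:eq}

In the second period good policymakers propose $s_2$ and bad ones propose $y$. First-period incentives then depend on four quantities:
\[
A\coloneqq\delta\rho c_x,\qquad k\coloneqq\delta E+A\ve(1-\pi),\qquad U\coloneqq\delta(\mu^P+E),\qquad w\coloneqq\delta\rho\lambda\mu^P .
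\]
The voter gains $A\ve$ from having a good rather than a bad politician in the second period. Re-election is worth $k$ to a good politician. To a bad politician it is worth $U$ if the bureaucrat is bad and $U-w$ otherwise. Note that $U>\beta w>0$ when $E\geq0$. The \emph{pandering threshold} is
\[
\ell\coloneqq1-\frac{c_y-\delta E}{A(1-\pi)},
\]
so that $k-c_y$ has the sign of $\ell-\lambda$.

Fix a premium $n\in[0,1]$. A good politician's gain from having $x$ rather than $y$ implemented in state $s$ is $z_s$, where
\[
z_x\coloneqq nk+c_x,\qquad z_y\coloneqq nk-c_y .
\]
For a bureaucrat who believes the politician to be good with probability $\Pi$, define
\begin{gather*}
G_x(\Pi)\coloneqq\{0\},\qquad G_y(\Pi)\coloneqq\argmax_{\tau\in[0,1]}\ \tau\,[\,nA\ve(\Pi-\pi)-c_y\,],\\
h(\Pi)\coloneqq\lambda(1-\beta)\,F^B\!\left(n\delta\rho\ve\mu^B(\pi-\Pi)\right),\qquad H\coloneqq h(0).
\end{gather*}
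The function $h$ is continuous and nonincreasing, and $0<H\leq\lambda(1-\beta)$ when $n>0$. We will often use the fact that
\begin{equation}\label{eq:sides}
h(\Pi)=0\ \text{ for }\Pi\geq\pi,\qquad G_s(\Pi)=\{0\}\ \text{ for }\Pi\leq\pi .
\end{equation}
Finally, let $X_\theta(s)$ be the probability of $p_1=x$ in state $s$ when the politician has type $\theta$, and set
\[
I_s\coloneqq X_g(s)-X_b(s),\qquad \Phi\coloneqq\rho I_x+(1-\rho)I_y .
\]

\begin{lemma}\label{lem:inc}
Fix $n\in[0,1]$ and a first-period state $s$. Let $\Pi_q$ be the bureaucrat's belief after proposal $q$. Optimal play is as follows.
\begin{enumerate}[label=\roman*),noitemsep]
\item After $q$, a good bureaucrat proposes the policy that mismatches the state with some probability $\tau_q\in G_s(\Pi_q)$. A bad bureaucrat proposes $x$ if and only if $r_1^B<n\delta\rho\ve\mu^B(\pi-\Pi_q)$.
\item Let $C\coloneqq\ve+\lambda(\tau_x-\tau_y)$ and $D\coloneqq\ve+\lambda\beta(\tau_x-\tau_y)+h(\Pi_x)-h(\Pi_y)$. The gain from proposing $x$ rather than $y$ is $z_sD$ for a good politician, and
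\[
T(r)\coloneqq D\,(nU-r)-n\beta w\,C
\]
for a bad politician with rent $r$. The function $T$ has at most one zero, and optimal proposals give $z_sI_s\geq0$.
\item The voter's rule is optimal if and only if $n$ maximizes $n\Phi$ over $[-1,1]$. Policy $x$ raises the voter's belief if and only if $\Phi>0$.
\end{enumerate}
\end{lemma}

The number $D$ is the effect of the politician's proposal on the probability that $x$ is implemented, and $C$ is the same effect conditional on a good bureaucrat. Because bureaucrats react to what the proposal reveals, $D$ can be zero or negative.

\subsection{Patterns of play}

Given $n$, the two states can be solved separately. Let $\sigma\in\{+,-\}$, read as $\pm1$ in formulas, and write $q_+=x$ and $q_-=y$. In the next definition, bureaucrats respond to their beliefs as in Lemma~\ref{lem:inc}, and bad politicians propose $q_\sigma$ when $\sigma T(r_1^P)>0$. We write $m\coloneqq\Pr(\sigma T(r_1^P)>0)$.

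\begin{definition}\label{def:patterns}
Fix $n\in(0,1]$. A pattern in state $s$ is one of the following.
\begin{itemize}
\item Separating, $\Sep_\sigma$. Good politicians propose $q_\sigma$, after which good bureaucrats mismatch with probability $\tau$. Here $C=\ve+\sigma\lambda\tau$ and $D=\ve+\sigma(\lambda\beta\tau-H)$. The requirements are
\[
m<1,\qquad \tau\in G_s\!\left(\frac{\pi}{\pi+(1-\pi)m}\right),\qquad \sigma z_sD\geq0 .
\]
\item Neutral, $\Neu_\sigma$. Bad politicians never propose $q_\sigma$. Good politicians randomize so that the other proposal induces a belief $\Pi\in(0,\pi)$. After $q_\sigma$ good bureaucrats mismatch with probability $\tau$. Here $C=\ve+\sigma\lambda\tau$ and $D=0$. The requirements are
\[
\tau\in G_s(1),\qquad h(\Pi)=\lambda\beta\tau+\sigma\ve .
\]
\item Pooling, $\Pool_\sigma$. All politicians propose $q_\sigma$. The other proposal would induce a belief $\Pi\in[0,1]$, after which good bureaucrats would mismatch with probability $\tau$. Here $C=\ve-\sigma\lambda\tau$ and $D=\ve-\sigma(\lambda\beta\tau+h(\Pi))$. The requirements are
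\[
\tau\in G_s(\Pi),\qquad \sigma z_sD\geq0,\qquad \sigma T(0)\geq0,\qquad \sigma T(\bar R^P)\geq0 .
\]
\item Tied, $\Tie_\sigma$, available only if $z_s=0$. For some $\omega\in(0,1]$, good politicians propose $q_\sigma$ with probability $\alpha=1-\omega(1-m)$, after which good bureaucrats mismatch with probability $\tau$. Here $C=\ve+\sigma\lambda\tau$ and $D=\ve+\sigma\big(\lambda\beta\tau-h(\frac{\pi\omega}{\pi\omega+1-\pi})\big)$. The requirements are
\[
m<1,\qquad \alpha>0,\qquad \tau\in G_s\!\left(\frac{\pi\alpha}{\pi\alpha+(1-\pi)m}\right).
\]
\end{itemize}
\end{definition}

A separating pattern has $I_s=\sigma(1-m)D$, and a tied one has $I_s=\sigma(1-\omega)(1-m)D$. Neutral and pooling patterns have $I_s=0$. The next result is our general characterization.

\begin{proposition}\label{prop:all}
Let $\lambda\in(0,1)$ and $E\in\mathbb R$. For all rent distributions, a monotone equilibrium exists. First-period play and a voting rule belong to a monotone equilibrium if and only if
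\begin{enumerate}[label=\roman*),noitemsep]
\item $n\in(0,1]$;
\item play in each state follows a pattern;
\item either $\Phi=0$, or $\Phi>0$ and $n=1$.
\end{enumerate}
The equilibrium is informative if and only if $\Phi>0$.
\end{proposition}

The two states interact only through condition $iii)$. To see which combinations satisfy it, define
\[
\gamma_x\coloneqq F^P\!\left(nU-\frac{n\beta w\ve}{\ve-H}\right),\qquad
\gamma_y\coloneqq F^P\!\left(nU-\frac{n\beta w\ve}{\ve+H}\right),
\]
\[
\gamma_c\coloneqq F^P\!\left(nU-\frac{n\beta w}{\ve+\lambda\beta-H}\right).
\]
We use $\gamma_x$ and $\gamma_c$ only when $H<\ve$. These are the probabilities that a bad politician proposes $x$ in $\Sep_+$ with $\tau=0$, in $\Sep_-$ with $\tau=0$, and in $\Sep_+$ with $\tau=1$, respectively.

\subsection{Equilibria below the pandering threshold}

When $\lambda<\ell$ and $n=1$, good politicians want $x$ to be implemented in both states.

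\begin{proposition}\label{prop:below}
Let $\lambda<\ell$ and evaluate all quantities at $n=1$. The informative equilibria are exactly the combinations of a pattern $\Sep_+$, $\Neu_+$, or $\Pool_+$ in state $x$ with a pattern $\Sep_\pm$, $\Neu_\pm$, or $\Pool_+$ in state $y$, such that at least one of the two is separating with $D\neq0$. One exists if and only if at least one of the following holds:
\begin{enumerate}[label=\roman*),noitemsep]
\item $H<\ve$ and $\gamma_x<1$;
\item $H<\ve$ and $c_y\leq A\ve\big(\frac{\pi}{\pi+(1-\pi)\gamma_c}-\pi\big)$;
\item $c_y\leq A\ve(1-\pi)$, and either $\ve\leq H<\ve+\lambda\beta$ or $H<\lambda\beta-\ve$.
\end{enumerate}
\end{proposition}

All of LMV's equilibria require $H\leq\ve$. Condition $iii)$ shows that informativeness does not. Suppose that it holds with $\ve<H<\ve+\lambda\beta$, and that $\bar R^P>U-\beta w$. In state $x$, pattern $\Sep_+$ fails because $D<0$. Pattern $\Pool_+$ fails because $0\leq D\leq\ve$ gives $T(\bar R^P)<0$. Hence an informative equilibrium exists, but no pure one does. Good politicians sometimes propose $y$ in state $x$, where it is both wrong and unpopular, because a bad bureaucrat who takes them for an ally may push for $x$ to keep them in office.

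\subsection{Equilibria above the pandering threshold}

When $\lambda>\ell$, good politicians want $y$ to be implemented in state $y$. In that state policy $x$ cannot be good news about the incumbent, so informativeness must come from state~$x$.

\begin{proposition}\label{prop:above}
Let $\lambda>\ell$.
\begin{enumerate}[label=\roman*)]
\item If $k<-c_x$, there is no informative equilibrium. If $k>-c_x$, the informative equilibria are exactly the combinations, at $n=1$, of a pattern $\Sep_+$ in state $x$ with a pattern $\Sep_-$, $\Neu_-$, or $\Pool_\pm$ in state $y$, such that $H<\ve$ and $\Phi>0$.
\item If $E\geq0$, good bureaucrats match the state in every monotone equilibrium, and each such equilibrium is of one of two kinds. A \emph{sincere} equilibrium has $\Sep_+$ in state $x$, $\Sep_-$ in state $y$, and
\begin{equation}\label{eq:sincere}
H<\ve,\qquad \rho(1-\gamma_x)(\ve-H)\geq(1-\rho)\gamma_y(\ve+H).
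\end{equation}
A \emph{blurred} equilibrium has $H\geq\ve$ and $X_g(s)=X_b(s)=\ve+\lambda\beta\one\{s=x\}$ in both states.
\item If $E\geq0$, an informative equilibrium exists if and only if \eqref{eq:sincere} holds strictly at $n=1$. It is then unique and sincere. A blurred equilibrium exists if and only if $H\geq\ve$ at $n=1$, which requires $\lambda\geq\frac1{2-\beta}$.
\end{enumerate}
\end{proposition}

The knife-edge cases $\lambda=\ell$ and $k=-c_x$ are covered by Proposition~\ref{prop:all}.

Part $ii)$ shows that good bureaucrats can force pandering on unwilling politicians, as in LMV's forcing equilibrium, only if office rents are negative. It also shows that strong bureaucratic influence need not remove the outcome of pandering. In a blurred equilibrium the politician's proposal has no effect on policy in state $y$. The wrong policy is then implemented with probability $\ve$, just as if all politicians proposed it and all bureaucrats resisted.

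\subsection{Characterization in pure strategies}

LMV define four classes of pure informative equilibria, which share the following features. Good politicians propose $x$ in state $x$. Bad bureaucrats propose $y$ after the proposal expected of a good politician, and use a state-independent rent cutoff after the other one. Good bureaucrats match the state, except possibly after the good politician's proposal $q_\sigma$ in state $y$, where they mismatch with probability $\tau\in\{0,1\}$. The classes are:
\begin{itemize}[noitemsep]
\item pandering with a correcting bureaucracy (PECB), where $(\sigma,\tau)=(+,0)$ and bad politicians follow the same rule in both states;
\item pandering with a pandering bureaucracy, where $(\sigma,\tau)=(+,1)$;
\item non-pandering with a stand-firm bureaucracy (NPE-SF), where $(\sigma,\tau)=(-,0)$;
\item non-pandering with a subversive bureaucracy, where $(\sigma,\tau)=(-,1)$. LMV divide this class into a forcing and an administrative type.
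\end{itemize}

\begin{proposition}\label{prop:pure}
For every $\lambda\in(0,1)$ and $E\in\mathbb R$, good politicians propose $x$ in state $x$ in every pure informative equilibrium. If bureaucrats attribute off-path proposals to bad politicians, every such equilibrium belongs to one of the four classes.
\end{proposition}

No bound on $\lambda$ is needed, but the restriction on beliefs cannot be dropped. Take $E\geq0$, $\lambda<\min\{\ell,\frac12\}$, and $\bar R^P=U-\beta w$. At $n=1$ we have $0<H<\ve$ and $\gamma_x<1$, so $\Sep_+$ is a pattern in state $x$. In state $y$, $\Pool_+$ is a pattern with off-path belief $\pi$, since $T(r)=\ve(\bar R^P-r)$. Together they form a pure informative equilibrium with $(\sigma,\tau)=(+,0)$ in which the bad politician's rule depends on the state.

\section{Applications}\label{sec:appl}

Throughout this section $E>0$. We measure the voter's ex-ante welfare $W$ net of the payoff from implementing $y$ in both periods.

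\subsection{Benchmark: the two extremes}

We use LMV's two benchmarks. A dictatorial bureaucracy ($\lambda=1$) gives
\[
W_1\coloneqq\beta(\rho c_x+A).
\]
With a toothless bureaucracy ($\lambda=0$) and $\ell\geq0$, there is an equilibrium in which good politicians always propose $x$ and bad ones mimic them with probability
\[
\gamma_0\coloneqq F^P(U)\in(0,1].
\]
It gives\footnote{If $\ell>0$ and $\gamma_0<\rho$, this is the only monotone equilibrium outcome at $\lambda=0$. For any $n\in[0,1]$, good politicians propose $x$ in state $x$, and bad ones propose $x$ with probability $F^P(nU)\leq\gamma_0$. Hence $\Phi\geq\rho-\gamma_0>0$, so $n=1$ and good politicians pander.}
\[
W_0\coloneqq A\pi+\rho c_x-(1-\rho)c_y+(1-\pi)(1-\gamma_0)\,[\,A\pi-\rho c_x+(1-\rho)c_y\,].
\]

\subsection{Voter's welfare at the pandering threshold}

Let $\ell\in(0,1)$. We say that the rent distributions \emph{admit the switch} if \eqref{eq:sincere} holds strictly at $\lambda=\ell$ and $n=1$. This is the condition under which both a PECB and an NPE-SF exist at the threshold.

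\begin{proposition}\label{prop:jump}
Let $E>0$ and $\ell\in(0,1)$. If the rent distributions admit the switch, a PECB exists for $\lambda$ just below $\ell$ and an NPE-SF exists for $\lambda$ just above it. In passing from the first to the second, welfare jumps by
\begin{equation}\label{eq:J}
J=(1-\rho)\Big\{\ve c_y-(c_y-\pi\delta E)\big[(1-\gamma_x)(\ve-H)+\gamma_y(\ve+H)\big]\Big\},
\end{equation}
evaluated at $\lambda=\ell$ and $n=1$. Moreover, $J\geq0$ for all rent distributions that admit the switch if and only if
\begin{equation}\label{eq:sharp}
\pi\delta E\geq\min\{\rho,\tfrac12\}\,c_y .
\end{equation}
If \eqref{eq:sharp} is strict, then $J>0$ for all of them.
\end{proposition}

Two forces are at work. At the threshold a good politician is indifferent between the two policies in state $y$. The voter does not share the office rent, and so prefers $y$ by exactly $\delta E$. This is the gain from ending pandering. But the switch also changes whom bad bureaucrats protect. Under pandering they resist a proposal of $x$ in state $y$. Afterwards the same proposal identifies a bad politician, and some of them support it. Condition~\eqref{eq:sharp} says when the first force prevails however rents are distributed. It does not involve $\beta$.

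For example, let all rents be uniform on $[0,2]$, with $\delta=1$ and $E<1$. Then $H=\lambda(1-\beta)\pi\rho\ve/2$, and the cutoffs defining $\gamma_x$ and $\gamma_y$ lie in $(0,2)$. The square bracket in \eqref{eq:J} equals $\ve+EH$, so
\[
J=(1-\rho)(1-\ell)\pi E\left[1-\tfrac12(c_y-\pi E)\rho\ell(1-\beta)\right].
\]
For $c_y=1$ this is positive, which recovers LMV's Proposition~9. Now take $\pi=0.5$, $\rho=0.9$, $\beta=E=0.2$, $c_x=48$, and $c_y=11$. Then $\ell=0.5$, $H=0.045$, $(1-\gamma_x)(\ve-H)=0.2045$, and $\gamma_y(\ve+H)=0.3045$. The distributions admit the switch, and $J=-0.00481$. With the same uniform rents, ending pandering makes the voter worse off.

\subsection{Intermediate bureaucratic influence}

Consider a designer who knows $\gamma_0$, and hence $W_0$, but nothing else about the rent distributions.

\begin{definition}
Given $\gamma_0\in(0,1]$, the guarantee $\uW(\lambda)$ is the infimum of $W$ over all rent distributions with $F^P(U)=\gamma_0$ and all monotone equilibria at $\lambda$.
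\end{definition}

To state its value, let
\[
\tilde c_x\coloneqq c_x-A\ve\pi>0,\qquad \tilde c_y\coloneqq c_y+A\ve\pi,\qquad \eta^*\coloneqq\frac{\rho-(1-\rho)\gamma_0}{\rho+(1-\rho)\gamma_0}.
\]
The first two are the costs of a mismatch under a bad politician, adjusted for its effect on the election. If $\eta^*\leq0$, set $M(\lambda)\coloneqq\rho(c_x+c_y)$. Otherwise set
\[
M(\lambda)\coloneqq\rho\tilde c_x+(1-\rho)\gamma_0\tilde c_y+\min\left\{\eta^*,\frac{\lambda(1-\beta)}{\ve}\right\}\max\big\{0,\ (1-\rho)\gamma_0\tilde c_y-\rho\tilde c_x\big\}.
\]
For $\lambda\in[0,1)$, define
\[
\kappa(\lambda)\coloneqq\rho c_x(1-\beta)+A(\pi-\beta)-
\begin{cases}
(1-\pi)M(\lambda)&\text{if }\lambda<\frac1{2-\beta},\\[2pt]
\max\{(1-\pi)M(\lambda),\,(1-\rho)c_y\}&\text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{prop:guarantee}
Let $E>0$, $\ell\geq0$, $\gamma_0\in(0,1]$, and $\lambda\in(0,1)$.
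\begin{enumerate}[label=\roman*),noitemsep]
\item If $\lambda\leq\ell$, then $\uW(\lambda)\leq(1-\lambda)W_0+\lambda W_1$.
\item If $\lambda>\ell$, then $\uW(\lambda)=W_1+(1-\lambda)\kappa(\lambda)$.
\end{enumerate}
The function $\kappa$ is nonincreasing and right-continuous on $[0,1)$.
\end{proposition}

Influence that is too weak to remove the incentive to pander thus guarantees no more than a lottery between the two extremes. Whether stronger influence does better is decided by a single inequality.

\begin{proposition}\label{prop:interior}
Let $E>0$, $\ell\geq0$, and $\gamma_0\in(0,1]$. There is a $\lambda\in(0,1)$ with $\uW(\lambda)>\max\{W_0,W_1\}$ if and only if
\begin{equation}\label{eq:interior}
\ell<1\qquad\text{and}\qquad W_1+(1-\ell)\,\kappa(\ell)>\max\{W_0,W_1\}.
\end{equation}
In that case these values of $\lambda$ form an interval $(\ell,\bar\lambda)$ with $\bar\lambda\leq1$, on which $\uW$ is strictly decreasing.
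\end{proposition}

Under \eqref{eq:interior}, the same intermediate $\lambda$ beats both benchmarks in every monotone equilibrium and for all rent distributions compatible with $\gamma_0$. The highest guarantee is approached as $\lambda\downarrow\ell$. It is not attained, because pandering remains an equilibrium at $\ell$ itself.

The condition can hold over a wide range. Let $\delta=c_x=c_y=1$, $\rho=0.5$, $\pi=0.8$, $E=0.92$, and $\gamma_0=0.4$. Then $\ell=0.2$, $W_0=0.448$, $W_1=\beta$, $M(\ell)=0.604$, and $\kappa(\ell)=0.7792-\beta$. Condition~\eqref{eq:interior} holds exactly when $\beta<0.7792$. Limited bureaucratic influence is then desirable even if the bureaucrat is almost certainly bad.

\section{Concluding remarks}\label{sec:concl}

Once the voter's re-election premium is fixed, LMV's model splits into two signaling games that can be solved explicitly. This gives all monotone equilibria at every interior level of influence, and welfare conclusions that do not depend on a functional form for rents.

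These conclusions qualify the case for bureaucratic influence in one respect and strengthen it in another. Ending pandering can harm voters, because it changes which politicians a bad bureaucrat protects. Yet under an explicit condition, influence just above the pandering threshold beats both benchmarks for all rent distributions with a given mimicking probability.

Two questions remain open. We have not classified equilibria in which voters reward the special-interest policy. We have also identified the best level of influence only in the worst-case sense, and a designer who knows the rent distributions may prefer another level.

\appendix
\section{Appendix}

\subsection{Preliminaries}

\subsubsection{Proof of Lemma~\ref{lem:inc}}

In the second period the bureaucrat's proposal is implemented with probability $\lambda$, whatever the politician proposed. The bureaucrat therefore proposes their favorite policy, and so does the politician. Thus $p_2=y$ in state $y$, while in state $x$
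\begin{equation}\label{eq:second}
\Pr(p_2=x)=\ve\,\one\{\text{politician good}\}+\lambda\,\one\{\text{bureaucrat good}\}.
\end{equation}
In discounted terms, a good rather than a bad second-period politician is worth $A\ve$ to anyone with the voter's policy preferences, whatever the bureaucrat's type. The same change costs a bad bureaucrat $\delta\rho\ve\mu^B$. The values $k$, $U$, and $U-w$ of re-election also follow from \eqref{eq:second}.

\medskip\noindent\textbf{Bureaucrats.} For a bureaucrat with belief $\Pi$, implementing $x$ rather than $y$ changes the probability of a good second-period politician by $n(\Pi-\pi)$. A good bureaucrat gains $c_x+nA\ve(\Pi-\pi)>0$ in state $x$ and $nA\ve(\Pi-\pi)-c_y$ in state $y$. A bad one gains $n\delta\rho\ve\mu^B(\pi-\Pi)-r_1^B$. This proves $i)$, and gives
\begin{equation}\label{eq:prob}
\Pr(p_1=x\mid q,s)=\ve\one\{q=x\}+\lambda\beta\big(\one\{s=x\}+\tau_q\big)+h(\Pi_q).
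\end{equation}

\medskip\noindent\textbf{Politicians.} By \eqref{eq:prob}, proposing $x$ rather than $y$ changes the probability of $p_1=x$ by $D$. We have $D=\beta C+(1-\beta)C'$, where $C$ and $C'$ are the changes conditional on a good and on a bad bureaucrat. A good politician gains $z_sD$. A bad one gains
\[
\beta C\,[\,n(U-w)-r\,]+(1-\beta)C'(nU-r)=T(r).
\]
The affine function $T$ is not identically zero. Indeed, if $n=0$ then $D=\ve$. If $n>0$, we would need $C=D=0$. But $C=0$ implies $\tau_y>0$, so $\Pi_y>\pi$ and $h(\Pi_y)=0$ by \eqref{eq:sides}, and then $D=(1-\beta)\ve+h(\Pi_x)>0$.

Let $a_\theta$ be the probability that type $\theta$ proposes $x$. Then
\begin{equation}\label{eq:I}
I_s=(a_g-a_b)D .
\end{equation}
Since $a_g$ maximizes $a\,z_sD$ over $a\in[0,1]$, we obtain $z_sI_s\geq0$.

\medskip\noindent\textbf{Voter.} Both policies occur with positive probability. For $x$, this is because good bureaucrats propose it in state $x$. For $y$, some on-path proposal induces a belief of at least $\pi$, after which bad bureaucrats propose $y$. Sequential rationality is therefore equivalent to ex-ante optimality. Good incumbents produce $p_1=x$ with a probability that exceeds that of bad incumbents by $\Phi$. Hence the second-period politician is good with probability
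\begin{equation}\label{eq:selection}
\pi+\pi(1-\pi)\,n\Phi ,
\end{equation}
and $iii)$ follows. \qed

\subsubsection{Two observations}

In a monotone equilibrium, Lemma~\ref{lem:inc} gives $n\Phi=\Phi$. The probability of $p_1=x$ in state $s$ is $X_g(s)-(1-\pi)I_s$. Combining this with \eqref{eq:second} and \eqref{eq:selection} gives the first observation.

\begin{observation}\label{obs:W}
In every monotone equilibrium,
\[
W=A(\ve\pi+\lambda\beta)+\rho c_xX_g(x)-(1-\rho)c_yX_g(y)-(1-\pi)\big[\rho\tilde c_xI_x-(1-\rho)\tilde c_yI_y\big].
\]
\end{observation}

The same accounting gives $W_0$, with $X_g(s)=1$ and $I_s=1-\gamma_0$. The second observation lets us construct rent distributions.

\begin{observation}\label{obs:realize}
Fix $E>0$, $\lambda\in(0,1)$, $n=1$, and $\mu^P,\mu^B$. Every value $H\in(0,\lambda(1-\beta)]$ arises from some $F^B$. If $H<\ve$ and $0<\gamma'<\gamma''<\gamma_0\leq1$, then some $F^P$ has $\gamma_x\leq\gamma'$, $\gamma_y=\gamma''$, and $F^P(U)=\gamma_0$.
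\end{observation}

\begin{proof}
The value of $H$ depends on $F^B$ at a single positive point. The cutoffs $t_x$ and $t_y$ that define $\gamma_x$ and $\gamma_y$ satisfy $t_x<t_y<U$ and $t_y>U-\beta w>0$. Piecewise linear distribution functions can therefore take the required values.
\end{proof}

\subsection{Equilibria}

\subsubsection{Proof of Proposition~\ref{prop:all}}

\begin{step}[The premium is positive]\label{step:zero}
Suppose $n=0$. Then $h\equiv0$, every $\tau_q$ is zero, and $D=\ve$. Since $z_x>0>z_y$ and $T(r)=-\ve r$, good politicians match the state and bad ones propose $y$. Thus $\Phi=\rho\ve>0$, and $n=0$ is not optimal for the voter. For $n>0$, the voter's optimality is condition $iii)$ by Lemma~\ref{lem:inc}, which also gives the claim about informativeness.
\end{step}

\begin{step}[Optimal play follows a pattern]\label{step:nec}
Fix $n\in(0,1]$ and $s$. Suppose that policymakers play optimally and that beliefs obey Bayes' rule on the path.

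Suppose first that only one proposal $q_\sigma$ is on the path. It induces belief $\pi$. By \eqref{eq:sides}, $C$ and $D$ are as stated for $\Pool_\sigma$. The good politician's optimality is $\sigma z_sD\geq0$. The bad politician's is $\sigma T\geq0$ on $[0,\bar R^P]$, which can be checked at the endpoints because $T$ is affine. This is $\Pool_\sigma$.

Suppose next that both proposals are on the path. Choose $\sigma$ so that the probabilities $\alpha$ and $m$ with which good and bad politicians propose $q_\sigma$ satisfy $\alpha\geq m$. Then $\alpha>0$ and $m<1$. Put $\omega=(1-\alpha)/(1-m)\in[0,1]$. The beliefs after $q_\sigma$ and after the other proposal are
\[
\Pi^+=\frac{\pi\alpha}{\pi\alpha+(1-\pi)m}\geq\pi,\qquad \Pi^-=\frac{\pi\omega}{\pi\omega+1-\pi}\leq\pi .
\]
By \eqref{eq:sides}, for some $\tau\in G_s(\Pi^+)$,
\begin{equation}\label{eq:CD}
C=\ve+\sigma\lambda\tau,\qquad D=\ve+\sigma\big(\lambda\beta\tau-h(\Pi^-)\big).
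\end{equation}
Since $T$ has at most one zero and $F^P$ is continuous, $m=\Pr(\sigma T(r_1^P)>0)$.

If $\omega=0$, then $\alpha=1$, $\Pi^-=0$, and $\sigma z_sD\geq0$. This is $\Sep_\sigma$. If $\omega>0$, the good politician randomizes, so $z_sD=0$. When $z_s=0$ this is $\Tie_\sigma$. When $z_s\neq0$ we have $D=0$, so $T$ is a nonzero constant and $m<1$ forces $m=0$. Then $\Pi^+=1$, and $\alpha=1-\omega>0$ gives $\Pi^-\in(0,\pi)$. The equation $D=0$ reads $h(\Pi^-)=\lambda\beta\tau+\sigma\ve$. This is $\Neu_\sigma$.
\end{step}

\begin{step}[Every pattern is optimal play]
In every pattern, the belief after $q_\sigma$ is at least $\pi$. In the non-pooling patterns, the belief after the other proposal is at most $\pi$. By \eqref{eq:sides}, the stated $C$ and $D$ are therefore those of Lemma~\ref{lem:inc}. For $\Sep_\sigma$, $\Pool_\sigma$, and $\Tie_\sigma$, the requirements then give all the optimality conditions. In $\Neu_\sigma$ the good politician is indifferent because $D=0$. The bad politician avoids $q_\sigma$ if $\sigma C>0$. This is clear for $\sigma=+$. For $\sigma=-$, we have $\lambda\beta\tau=\ve+h(\Pi)\geq\ve$, so $\lambda\tau>\ve$ and $C<0$.
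\end{step}

\begin{step}[Existence]\label{step:exist}
Kakutani's theorem \citep{K} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Consider the unit cube with coordinates $n$ and, for each state, $(a_g,a_b,\Pi_x,\Pi_y,\tau_x,\tau_y)$. The quantities $z_s$, $C$, $D$, and $T(r)$ are continuous on the cube, and so is $\Phi$ when computed from \eqref{eq:I}. Map each point to the set of primed points such that $n'$ maximizes $n'\Phi$ over $[0,1]$ and, in each state,
\begin{gather*}
a_g'\in\argmax_{a\in[0,1]}a\,z_sD,\qquad \Pr\big(T(r_1^P)>0\big)\leq a_b'\leq\Pr\big(T(r_1^P)\geq0\big),\qquad \tau_q'\in G_s(\Pi_q),\\
\Pi_x'\,[\pi a_g+(1-\pi)a_b]=\pi a_g,\qquad \Pi_y'\,[1-\pi a_g-(1-\pi)a_b]=\pi(1-a_g).
\end{gather*}
The values are products of nonempty closed intervals. By Fatou's lemma, the lower bound on $a_b'$ is lower semicontinuous and the upper bound is upper semicontinuous. The other conditions are closed by continuity. Hence there is a fixed point.

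At a fixed point, policymakers play optimally and beliefs obey Bayes' rule. If $n=0$, the computation in Step~\ref{step:zero} gives $\Phi>0$, a contradiction. So $n>0$, which implies $\Phi\geq0$, with $n=1$ if $\Phi>0$. This is a monotone equilibrium. \qed
\end{step}

Holding $n$ fixed in Step~\ref{step:exist} and applying Step~\ref{step:nec} gives the first sentence of the next observation.

\begin{observation}\label{obs:x}
For every $n\in(0,1]$, each state admits a pattern. If $z_x>0$, the pattern in state $x$ is $\Sep_+$, $\Neu_+$, or $\Pool_+$, and $X_g(x)=\ve+\lambda\beta$. In that case $I_x=(1-\gamma_x)(\ve-H)>0$ if the pattern is $\Sep_+$ and $H<\ve$, and $I_x=0$ otherwise.
\end{observation}

\begin{proof}
In state $x$ we have $\tau=0$. Patterns $\Sep_-$ and $\Pool_-$ have $D>0$ and so violate $\sigma z_xD\geq0$. Pattern $\Neu_-$ would need $h(\Pi)=-\ve$. Pattern $\Sep_+$ requires $D=\ve-H\geq0$. The remaining claims follow from \eqref{eq:prob} and \eqref{eq:I}.
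\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:below}}

Here $z_x>z_y>0$, so $I_x,I_y\geq0$ and there are no tied patterns. Observation~\ref{obs:x} gives the list for state $x$. In state $y$, $\Pool_-$ is excluded because it has $D>0$. Moreover, $\Phi>0$ if and only if some state has a separating pattern with $D\neq0$, that is, with $\sigma D>0$. Since the other state always admits a pattern, an informative equilibrium exists if and only if such a separating pattern does. When $\sigma D>0$,
\[
m=m(\tau)\coloneqq F^P\!\left(U-\beta w\,\frac{\sigma\ve+\lambda\tau}{\sigma\ve+\lambda\beta\tau-H}\right),
\]
where the denominator is $\sigma D$. In state $y$, the good bureaucrat's gain from $x$ after $q_\sigma$ is
\[
\psi(\tau)\coloneqq A\ve\left(\frac{\pi}{\pi+(1-\pi)m(\tau)}-\pi\right)-c_y .
\]
Note that $\psi(\tau)\geq0$ implies $m(\tau)<1$.

\begin{step}[Sufficiency]
Under $i)$, use $\Sep_+$ in state $x$. Under $ii)$, use $\Sep_+$ with $\tau=1$ in state $y$. Under $iii)$, consider state $y$ with $\sigma=+$ if $\ve\leq H<\ve+\lambda\beta$, and with $\sigma=-$ otherwise. Then $\tau_0\coloneqq(H-\sigma\ve)/(\lambda\beta)$ lies in $[0,1)$, and $\sigma D>0$ on $(\tau_0,1]$. Also $\sigma\ve+\lambda\tau_0>0$; for $\sigma=-$ this holds because $\lambda\tau_0=(H+\ve)/\beta>\ve$. Thus the argument of $F^P$ tends to $-\infty$ as $\tau\downarrow\tau_0$. For $\tau$ just above $\tau_0$ we get $m(\tau)=0$ and $\psi(\tau)=A\ve(1-\pi)-c_y\geq0$. If $\psi(1)\geq0$, take $\tau=1$. Otherwise take a zero of the continuous function $\psi$ in $(\tau_0,1)$. Either choice gives a pattern $\Sep_\sigma$ with $\sigma D>0$.
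\end{step}

\begin{step}[Necessity]
Take a pattern $\Sep_\sigma$ with $\sigma D>0$. If $\tau=0$, then $\sigma=+$, $H<\ve$, and $m=\gamma_x<1$, which is $i)$. If $\tau>0$, the state is $y$ and $\psi(\tau)\geq0$, so $c_y\leq A\ve(1-\pi)$. Also $H<\sigma\ve+\lambda\beta$. Hence $iii)$ holds unless $\sigma=+$ and $H<\ve$. In that remaining case, the fraction in $m(\cdot)$ is a ratio of affine functions whose denominator is positive on $[0,1]$. It is therefore monotone, and $m(\tau)\geq\min\{\gamma_x,\gamma_c\}$. If $i)$ fails, then $\gamma_x=1$ and $m(\tau)\geq\gamma_c$. Thus $\psi(1)\geq\psi(\tau)\geq0$, which is $ii)$. \qed
\end{step}

\subsubsection{Proof of Proposition~\ref{prop:above}}

\begin{step}[Part $i)$]
At $n=1$ we have $z_y<0$, so $I_y\leq0$ and informativeness requires $I_x>0$. This is impossible if $z_x<0$. If $z_x>0$, Observation~\ref{obs:x} gives $\Sep_+$ in state $x$ and $H<\ve$. In state $y$, $\Sep_+$ is then excluded because $D\geq\ve-H>0$, and $\Neu_+$ because $h\leq H<\ve$. The converse follows from Proposition~\ref{prop:all}.
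\end{step}

\begin{step}[Part $ii)$]
Let $E\geq0$ and $n\in(0,1]$. Then $0<nA\ve(1-\pi)\leq k<c_y$. Hence $z_x>0>z_y$ and $G_y\equiv\{0\}$. It follows that $C=\ve$ and $T(0)=n(DU-\beta w\ve)$, where $U>\beta w>0$.

Consider state $y$. Pattern $\Neu_-$ is impossible because $\tau=0$. Pattern $\Pool_-$ has $D\geq\ve$, so $T(0)>0$, contrary to its requirements. Pattern $\Pool_+$ requires $D\leq0$, so $T(0)<0$, again a contradiction. This leaves $\Sep_-$, $\Sep_+$, and $\Neu_+$.

Under $\Sep_-$, we have $\gamma_y=1-m>0$ and $I_y=-\gamma_y(\ve+H)<0$. Then $\Phi\geq0$ forces $I_x>0$, and Observation~\ref{obs:x} shows that the equilibrium is sincere. Under $\Sep_+$ or $\Neu_+$, the requirements imply $H\geq\ve$, and \eqref{eq:prob} gives $X_g(y)=\ve$. Observation~\ref{obs:x} gives $I_x=0$. Since $I_y\leq0\leq\Phi$, also $I_y=0$, and the equilibrium is blurred.
\end{step}

\begin{step}[Part $iii)$]
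Blurred equilibria have $\Phi=0$. An informative equilibrium is therefore sincere with $n=1$, which determines all strategies and makes \eqref{eq:sincere} strict. Conversely, suppose \eqref{eq:sincere} is strict at $n=1$. Then $\gamma_x<1$, and $\gamma_y>0$ because $U>\beta w$. So $\Sep_+$ in state $x$ and $\Sep_-$ in state $y$ are patterns, with $\Phi>0$.

As $H$ is nondecreasing in $n$, a blurred equilibrium requires $H\geq\ve$ at $n=1$. Conversely, let $n=1$. If $H=\ve$, then $\Sep_+$ with $D=0$ and $m=0$ is a pattern in both states. If $H>\ve$, continuity gives $\Pi\in(0,\pi)$ with $h(\Pi)=\ve$, so $\Neu_+$ is a pattern in both states. Either way we obtain a blurred equilibrium. Finally, $\ve\leq H\leq\lambda(1-\beta)$ implies $\lambda\geq1/(2-\beta)$. \qed
\end{step}

\subsubsection{Proof of Proposition~\ref{prop:pure}}

Suppose good politicians propose $y$ in state $x$. The pattern there is $\Sep_-$ or $\Pool_-$, so $D>0$. This implies $z_x\leq0$ and, by \eqref{eq:I}, $I_x\leq0$. Then $z_y<z_x\leq0$ gives $I_y\leq0$. Hence $\Phi\leq0$, and the equilibrium is not informative.

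Now impose the restriction on beliefs. In each state, the belief is at least $\pi$ after the good politician's proposal and zero after the other one. Lemma~\ref{lem:inc} and \eqref{eq:sides} give the bureaucratic behavior common to the four classes. If $(\sigma,\tau)=(+,0)$ in state $y$, then $C=\ve$ and $D=\ve-H$ in both states, so bad politicians follow the same rule in both. \qed

\subsection{Applications}

\subsubsection{Proof of Proposition~\ref{prop:jump}}

\begin{step}[The size of the jump]
Set $n=1$. At $\lambda=\ell$ we have $A\ve(1-\pi)=c_y-\delta E<c_y$. By continuity, $G_y\equiv\{0\}$ and \eqref{eq:sincere} is strict for all $\lambda$ near $\ell$. By Proposition~\ref{prop:all}, $\Sep_+$ in both states is an equilibrium just below $\ell$, and it is a PECB. Just above $\ell$, the sincere equilibrium with $n=1$ is an NPE-SF.

As $\lambda\to\ell$, the two agree in state $x$. In state $y$, the first has $X_g(y)=\ve$ and $I_y=(1-\gamma_x)(\ve-H)$. The second has $X_g(y)=0$ and $I_y=-\gamma_y(\ve+H)$. At $\ell$,
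\[
(1-\pi)\tilde c_y=(1-\pi)c_y+\pi(c_y-\delta E)=c_y-\pi\delta E>0 .
\]
Observation~\ref{obs:W} now gives \eqref{eq:J}.
\end{step}

\begin{step}[The sign of the jump]
Let $Q$ denote the square bracket in \eqref{eq:J}. Clearly $Q\leq(\ve-H)+(\ve+H)=2\ve$. By \eqref{eq:sincere}, also $Q\leq(1-\gamma_x)(\ve-H)/(1-\rho)\leq\ve/(1-\rho)$. Therefore
\[
Q\leq\bar Q\coloneqq\frac{\ve}{1-\min\{\rho,\frac12\}} .
\]
This bound cannot be lowered. Fix $0<\gamma''<\min\{1,\rho/(1-\rho)\}$. By Observation~\ref{obs:realize}, we can have $\gamma_y=\gamma''$ with $H$ and $\gamma_x$ arbitrarily small. Such distributions admit the switch, and $Q$ approaches $\ve(1+\gamma'')$. As $\gamma''$ rises to its upper limit, this tends to $\bar Q$.

The infimum of $J$ is thus $(1-\rho)[\ve c_y-(c_y-\pi\delta E)\bar Q]$, which equals
\[
(1-\rho)\,\bar Q\,\big[\pi\delta E-\min\{\rho,\tfrac12\}\,c_y\big].
\]
Both claims follow. \qed
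\end{step}

\subsubsection{Proof of Proposition~\ref{prop:guarantee}}

\begin{step}[At or below the threshold]
Let $\lambda\leq\ell$ and $n=1$, so that $z_x>z_y\geq0$. Fix $\mu^P$ and $\mu^B$. For $H<\ve$, the bad politician's cutoff in $\Sep_+$ is
\[
t(\tau)=U-\beta w\,\frac{\ve+\lambda\tau}{\ve+\lambda\beta\tau-H}.
\]
At $H=0$ the subtracted term is at most $\beta w/(\ve+\lambda\beta)<\delta\mu^P$. So for small $H$ we have $\delta E<t(\tau)<U$ for all $\tau\in[0,1]$. For small $\zeta>0$, choose $F^P$ with $F^P(\delta E)=\gamma_0-\zeta$ and $F^P(U)=\gamma_0$. Then $\gamma_0-\zeta<m(\tau)<\gamma_0\leq1$ for all $\tau$.

It follows that $\Sep_+$ is a pattern in state $x$. It is also one in state $y$. With $\psi$ as in the proof of Proposition~\ref{prop:below}, take $\tau=0$ if $\psi(0)\leq0$, take $\tau=1$ if $\psi(1)\geq0$, and take a zero of $\psi$ otherwise. Since $\Phi>0$, this is an equilibrium.

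Let $H,\zeta\to0$ along a sequence on which the good bureaucrat's probability converges to some $\tau$. In the limit,
\[
X_g(x)=\ve+\lambda\beta,\quad X_g(y)=\ve+\lambda\beta\tau,\quad I_x=(1-\gamma_0)\ve,\quad I_y=(1-\gamma_0)(\ve+\lambda\beta\tau).
\]
Write $u=(1-\pi)(1-\gamma_0)\in[0,1)$. By Observation~\ref{obs:W}, welfare converges to
\[
\ve W_0+\lambda W_1-uA\pi\ve\lambda\,[\,1-(1-\rho)\beta\tau\,]-(1-\rho)\lambda\beta\tau(1-u)c_y ,
\]
which is at most $\ve W_0+\lambda W_1$. This proves $i)$.
\end{step}

\begin{step}[A lower bound above the threshold]\label{step:LP}
Let $\lambda>\ell$ and $\kappa_0\coloneqq\rho c_x(1-\beta)+A(\pi-\beta)$. By Proposition~\ref{prop:above}, every monotone equilibrium is blurred or sincere. A blurred equilibrium requires $\lambda\geq1/(2-\beta)$, and by Observation~\ref{obs:W} it gives
\begin{equation}\label{eq:Wblur}
W=W_1+\ve\,[\,\kappa_0-(1-\rho)c_y\,].
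\end{equation}
In a sincere equilibrium, with any premium $n$, put $\eta=H/\ve$, $i=(1-\gamma_x)(1-\eta)$, and $j=\gamma_y(1+\eta)$. Then
\begin{equation}\label{eq:Wsinc}
W=W_1+\ve\,[\,\kappa_0-(1-\pi)L\,],\qquad L\coloneqq\rho\tilde c_x\,i+(1-\rho)\tilde c_y\,j .
\end{equation}
The cutoff defining $\gamma_y$ is below $U$, so $\gamma_y\leq\gamma_0$. Together with \eqref{eq:sincere}, this gives
\begin{equation}\label{eq:LP}
0\leq\eta\leq\frac{\lambda(1-\beta)}{\ve},\qquad 0\leq i\leq1-\eta,\qquad 0\leq j\leq\gamma_0(1+\eta),\qquad (1-\rho)j\leq\rho i .
\end{equation}
We maximize $L$ subject to \eqref{eq:LP}. Both coefficients are positive, so for given $\eta$ the maximum is at
\[
i=1-\eta,\qquad j=\min\left\{\gamma_0(1+\eta),\ \frac{\rho(1-\eta)}{1-\rho}\right\}.
\]
For $\eta\leq\eta^*$ the first term is the smaller one, and
\[
L=\rho\tilde c_x+(1-\rho)\gamma_0\tilde c_y+\eta\,[(1-\rho)\gamma_0\tilde c_y-\rho\tilde c_x].
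\]
For $\eta\geq\eta^*$ we get $L=\rho(c_x+c_y)(1-\eta)$, which is decreasing. Hence the maximum is $M(\lambda)$, and it is attained at some $\hat\eta\leq\max\{0,\eta^*\}<1$. With \eqref{eq:Wblur} and \eqref{eq:Wsinc}, this shows that $\uW(\lambda)\geq W_1+\ve\kappa(\lambda)$.
\end{step}

\begin{step}[The bound is exact]
Set $n=1$. Take $\eta\in(0,1)$ close to $\hat\eta$ with $\eta\leq\lambda(1-\beta)/\ve$. By Observation~\ref{obs:realize}, there are distributions with $F^P(U)=\gamma_0$ and $H=\ve\eta$, with $\gamma_y$ just below
\[
\min\left\{\gamma_0,\ \frac{\rho(1-\eta)}{(1-\rho)(1+\eta)}\right\},
\]
and with $\gamma_x$ arbitrarily small. For these, \eqref{eq:sincere} is strict, so a sincere equilibrium exists. Its value of $L$ is arbitrarily close to $M(\lambda)$. If $\lambda\geq1/(2-\beta)$, we may instead choose $H=\lambda(1-\beta)\geq\ve$, and then a blurred equilibrium attains \eqref{eq:Wblur}. This proves $ii)$.
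\end{step}

\begin{step}[Properties of $\kappa$]
The computation in Step~\ref{step:LP} shows that $M(\lambda)$ is the maximum of $L$ subject to \eqref{eq:LP} for every $\lambda\in[0,1)$. The feasible set grows with $\lambda$. At each feasible point,
\[
L=\rho c_x\,i+(1-\rho)c_y\,j-A\pi(1-\lambda)\,[\,\rho i-(1-\rho)j\,]
\]
is nondecreasing in $\lambda$, because the last bracket is nonnegative. So $M$ is nondecreasing. It is continuous by its formula. The definition of $\kappa$ then shows that $\kappa$ is nonincreasing and right-continuous. \qed
\end{step}

\subsubsection{Proof of Proposition~\ref{prop:interior}}

Let $d\coloneqq\max\{W_0-W_1,0\}$ and $f(\lambda)\coloneqq(1-\lambda)\kappa(\lambda)$. By Proposition~\ref{prop:guarantee}, $\uW(\lambda)>\max\{W_0,W_1\}$ if and only if $\lambda\in(\ell,1)$ and $f(\lambda)>d$. If $f(\lambda)>d$, then $\kappa(\lambda)>0$. Since $\kappa$ is nonincreasing, $f(\lambda')>f(\lambda)$ for every $\lambda'\in[\ell,\lambda)$. Hence the set of such $\lambda$, if nonempty, is an interval with left endpoint $\ell$ on which $\uW$ is strictly decreasing, and $f(\ell)>d$. This is \eqref{eq:interior}. Conversely, if $\ell<1$ and $f(\ell)>d$, the set is nonempty because $f$ is right-continuous. Right-continuity also implies that the set has no largest element. \qed

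\end{document}
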